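# ON A STAIRCASE HOMOTOPY FOR C-STATIONARY POINTS OF EQUILIBRIUM PROBLEMS WITH P-MATRIX LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study equilibrium problems in which $n$ leaders with quadratic objectives and $p$ linear strategy constraints share $m$ linear complementarity constraints defined by a P-matrix. Červinka's homotopy method covers $m=1$, $p=0$ and generic data, and it may miss all C-stationary points. We construct a single-path method for arbitrary $m$ and $p$ which needs no genericity. Under a recession condition it ends at an exact C-stationary point. For fixed $m+p$, the number of pivots is polynomial in $n$ and a condition number, and a variant runs in polynomial time. For bounded strategy sets the condition is void, and all but at most $m$ leaders are M-stationary at the computed point. The number $m$ cannot be lowered. For $m=1$, $p=0$ and under Červinka's regularity assumption, a sign test on two determinants guarantees a C-stationary point, which is found from $O(\log n)$ determinants. When the test fails, deciding existence is NP-complete.

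*Keywords:* equilibrium problems with complementarity constraints, homotopy, C-stationarity, M-stationarity, computational complexity

*Classification:* 90C33, 90C31, 90C60, 91A65

## 1. INTRODUCTION

An equilibrium problem with complementarity constraints (EPCC) models several leaders who compete while anticipating the reaction of a common lower level. Deregulated electricity markets are the standard application. The leaders' problems are nonconvex, so equilibria may fail to exist, and numerical methods aim at stationary points.

We consider the EPCC in which leader $i=1,\dots,n$ solves

$$
\begin{aligned}
&\underset{x^i,\,y}{\text{minimize}}\quad f^i(x,y)\\
&\text{subject to}\quad G^ix^i\le g^i,\qquad 0\le Ax+By+a\perp y\ge 0 .
\end{aligned}\tag{1}
$$

Here $x=(x^1,\dots,x^n)\in\mathbb R^N$, $y\in\mathbb R^m$ with $m\ge1$, and each $f^i$ is quadratic. The strategy constraints together read $Gx\le g$ and have $p\ge0$ rows. Throughout, $X=\{x\mid Gx\le g\}$ is nonempty and $B$ is a P-matrix, that is, all its principal minors are positive.

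Ralph and Stein [15] introduced homotopy methods for C-stationary points in the case of one leader. Červinka [5] extended one of them to $n$ leaders with $m=1$ and $p=0$. His main result [5, Theorem 4.1] states, under two generic assumptions, that the method is finite, and it describes the points detected. It does not guarantee that a point is detected when one exists, and it gives no polynomial bound on the work. The obstacle is that the parametric C-stationary set has pieces of dimension $n$, whose edges the method searches recursively.

For compact strategy sets, the existence of Clarke-type stationary points follows from fixed-point arguments, see [4, 14], and we claim no novelty for it. Smoothing and penalty methods [10, 11, 12] reach stationary points in the limit, and [11, 12] allow nonlinear data. The pivoting methods of [2, 18] are exact and finite, but they concern convex games with shared affine constraints. Hardness results for equilibria among leaders with separate followers are given in [3]. We know of no earlier pivoting method with guaranteed success for (1).

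Our idea is to keep only a polyhedral part of the C-stationary set in which the leaders change their multipliers one at a time. This part is generically one-dimensional for all $n$ and $m$. We obtain the following results.

- Under a recession condition (R), a single path leads to an exact C-stationary point. It has at most $(nm+1)2^{m+2p+1}(nK+2)^m$ pieces, where $K$ is any positive integer exceeding a condition number (Theorem 4.1). Convexity, constraint qualifications and genericity are not needed.
- If $X$ is bounded, then (R) is void, $K=1$ suffices, and at most $m$ leaders fail to be M-stationary at the end point. The number $m$ is optimal (Example 1).
- Under (R) and for fixed $m+p$, a C-stationary point can be computed in polynomial time, whatever the condition number (Theorem 4.2). If $m$ is not fixed, the task is PPAD-hard already for two leaders (Theorem 5.2).
- For the problem class of [5] we give an exact existence criterion. If two explicit determinants have the same sign, a C-stationary point exists and bisection finds it (Theorem 4.3). If their signs differ, existence is NP-complete (Theorem 5.1).

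The path-following argument and the lexicographic rule are classical [6, 13], and our labelling is an instance of Todd's general scheme [19]. Expanding a truncated feasible set is an idea from the computation of stationary points of affine maps [8, 9]. The new ingredient is the staircase of multipliers in Section 3.

Unlike the method of [5], ours returns one point and does not list many. Theorem 5.1 shows that, even when one point is easy to find, deciding whether there is a second is NP-hard. The computed point need not be an equilibrium.

Section 2 states the assumptions. Section 3 analyses a one-parametric problem, Section 4 contains the method and the main results, and Section 5 gives the lower bounds.

Upper indices refer to leaders, and $A=(A^1,\dots,A^n)$ is partitioned like $x$. We write $\mathbf 1$ for a vector of ones and $e_i$ for a unit vector. The subscript $\infty$ means that constant terms are dropped. In statements on running time the data are rational.

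## 2. PARAMETER-FREE PROBLEM

Since $B$ is a P-matrix, the problem $0\le q+By\perp y\ge0$ has exactly one solution for every $q$. This solution is continuous and positively homogeneous in $q$, see [6].

Put $F^i=\nabla_{x^i}f^i$ and $h^i=\nabla_yf^i$, and consider the conditions

$$
F^i(x,y)-(A^i)^\top\lambda^i+(G^i)^\top\nu^i=0,\qquad h^i(x,y)-B^\top\lambda^i-\mu^i=0,\tag{2}
$$

$$
w=Ax+By+a,\quad s=g-Gx,\quad 0\le w\perp y\ge0,\quad 0\le s\perp\nu\ge0,\tag{3}
$$

$$
w_j\lambda^i_j=0,\qquad y_j\mu^i_j=0,\qquad \lambda^i_j\mu^i_j\ge0,\tag{4}
$$

for $i=1,\dots,n$ and $j=1,\dots,m$. The indices in $I^0=\{j\mid w_j=y_j=0\}$ are called biactive. Items i) and ii) below are the usual notions, cf. [5, 17].

**Definition 2.1.**

i) A point $(x,y)$ is *C-stationary* if (2)–(4) hold for some multipliers.

ii) Leader $i$ is *M-stationary* at such a point if his multipliers can be chosen so that, for each $j\in I^0$, either $\lambda^i_j\mu^i_j=0$ or both factors are positive.

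iii) A C-stationary point is *nearly M-stationary* if the multipliers can be chosen so that, for each $j$, the product $\lambda^i_j\mu^i_j$ is nonzero for at most one $i$.

At a nearly M-stationary point at most $|I^0|\le m$ leaders fail to be M-stationary.

We call weights $\theta=(\theta^i_j)\in[0,1]^{n\times m}$ *compatible* with $(w,y)$ if $\theta^i_j=0$ whenever $w_j>0$ and $\theta^i_j=1$ whenever $y_j>0$. Given (3), condition (4) holds if and only if some compatible $\theta$ satisfies

$$
(1-\theta^i_j)\lambda^i_j=\theta^i_j\mu^i_j\qquad\text{for all } i,j.\tag{5}
$$

The next lemma uses the standard fact that a determinant is affine in each row.

**Lemma 2.2.** Let $\tau\in[0,1]^m$ and $\Theta=\operatorname{diag}(\tau)$. Then
$$\Lambda(\tau)=(I-\Theta+\Theta B^\top)^{-1}\Theta$$
exists. It is a convex combination of the matrices $\Lambda(\alpha)$, where $\alpha$ runs through the vertices of the smallest face of $[0,1]^m$ containing $\tau$.

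*Proof.* Let $\delta(\tau)=\det(I-\Theta+\Theta B^\top)$. A function $\varphi$ that is affine in each $\tau_j$ satisfies
$$\varphi(\tau)=\sum_{\alpha\in\{0,1\}^m}\pi_\alpha\varphi(\alpha),\qquad \pi_\alpha=\prod_{\alpha_j=1}\tau_j\prod_{\alpha_j=0}(1-\tau_j).$$
This applies to $\delta$. Each $\delta(\alpha)$ is a principal minor of $B$ (the empty minor is 1), so $\delta(\tau)>0$. By Cramer's rule it also applies to the entries of $\delta\Lambda$. Hence $\Lambda(\tau)=\sum_\alpha\pi_\alpha\delta(\alpha)\Lambda(\alpha)/\delta(\tau)$. □

The second equation in (2) and (5) give $\lambda^i=\Lambda(\theta^i)h^i(x,y)$. Define $\Phi=(\Phi^1,\dots,\Phi^n)$ by
$$\Phi^i(x,y,\theta)=F^i(x,y)-(A^i)^\top\Lambda(\theta^i)h^i(x,y).$$
Then C-stationarity means that (3) holds and $\Phi(x,y,\theta)+G^\top\nu=0$ for a compatible $\theta$.

For $\alpha\in\{0,1\}^m$, the corresponding affine piece of the lower-level response is $y_\alpha(x)=-\Lambda(\alpha)^\top(Ax+a)$. Let $M_\alpha$ be the Jacobian of $x\mapsto\Phi(x,y_\alpha(x),(\alpha,\dots,\alpha))$. This map is the pseudogradient of the ordinary quadratic game with objectives $f^i(x,y_\alpha(x))$.

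Let $(w_\infty(x),y_\infty(x))$ solve the lower-level problem with $a=0$. We call $(x,\theta)$ *admissible* if $x\ne0$, $Gx\le0$, and $\theta$ is compatible with $(w_\infty(x),y_\infty(x))$. Our assumption is the following.

**(R)** $x^\top M_\alpha x>0$ whenever $\alpha\in\{0,1\}^m$ and $(x,(\alpha,\dots,\alpha))$ is admissible.

Condition (R) is void if $X$ is bounded. It also holds if each of the $2^m$ ordinary games is strongly monotone. It does not make the game (1) convex or monotone.

For a positive integer $K$, define points of $[0,1]^n$ by
$$v_0=0,\qquad v_k=v_{k-1}+\tfrac1K e_{i(k)},\qquad k=1,\dots,nK,$$
where $i(k)\in\{1,\dots,n\}$ and $i(k)\equiv k \pmod n$. The *staircase* $\Gamma_K$ is the polygonal path through $v_0,\dots,v_{nK}=\mathbf 1$. The coordinates of any point of $\Gamma_K$ differ by at most $1/K$. The path $\Gamma_1$ consists of edges of the cube. Put
$$\psi(x,\theta)=x^\top\Phi_\infty(x,y_\infty(x),\theta).$$

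**(R$_K$)** $\psi(x,\theta)>0$ for all admissible $(x,\theta)$ such that $\theta_j=(\theta^1_j,\dots,\theta^n_j)\in\Gamma_K$ for every $j$.

For the pairs occurring in (R) we have $y_\infty(x)=-\Lambda(\alpha)^\top Ax$, and hence $\psi=x^\top M_\alpha x$. Thus (R$_K$) implies (R).

Conversely, assume (R) with $X$ unbounded. Let $\gamma>0$ be the minimum of $x^\top M_\alpha x$ over the compact set of pairs in (R) with $\|x\|=1$. Let $L$ be a Lipschitz constant of $\psi(x,\cdot)$ in the maximum norm, valid for all $\|x\|=1$. The *condition number* is $\kappa=L/\gamma$. For bounded $X$ we put $\kappa=0$.

**Lemma 2.3.** Let (R) hold. Then $\psi(x,\theta)>0$ for all admissible pairs with $\theta^1=\dots=\theta^n$. Moreover, (R$_K$) holds for every $K>\kappa$.

*Proof.* We may assume that $X$ is unbounded and $\|x\|=1$. For common weights $\tau$, the value of $\psi$ is affine in $\Lambda(\tau)$. The vertices of the smallest face containing $\tau$ are again compatible, so Lemma 2.2 gives $\psi\ge\gamma$.

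If all $\theta_j\in\Gamma_K$, then $(\theta^1,\dots,\theta^1)$ is compatible and lies within $1/K$ of $\theta$. Hence $\psi(x,\theta)\ge\gamma-L/K>0$. □

**Example 1.** Let two leaders choose scalars $x_1,x_2$, let $w=x_1+x_2+y$, and let
$$f^1=\tfrac12x_1^2-2x_1x_2-x_1+\tfrac12y^2-2y,\qquad f^2=\tfrac12x_2^2+2x_1x_2+\tfrac12y^2 .$$
Compatibility gives $\theta^iy=y$, so
$$\Phi=(x_1-2x_2-y-1+2\theta^1,\ 2x_1+x_2-y).$$
Hence $\psi=\|x\|^2+y_\infty(x)^2$, and (R$_1$) holds.

The equation $\Phi=0$ implies $5w=7y-1+2\theta^1$. This excludes both $w>0$ and $y>0$. The only C-stationary point is therefore the origin, where $\theta^1=\frac12$ and $\lambda^1=\mu^1=-1$. Leader 1 is not M-stationary.

Adding the constraints $|x_i|\le2$ changes nothing. Indeed, a C-stationary point then satisfies $0\ge x^\top\Phi\ge\|x\|^2-|x_1|$, so these constraints are inactive.

Now let $n\ge\max(m,2)$ and take $m$ independent copies. In copy $j$, give the first role to leader $j$ and the second to any other leader. Give each unused leader the objective $\frac12(x^i)^2$, with $|x^i|\le 2$ in the bounded version. At the unique C-stationary point exactly $m$ leaders fail to be M-stationary.

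## 3. A ONE-PARAMETRIC PROBLEM

In this section (R) holds and $K$ is fixed.

Let $r\le m+p$ be the dimension of the space spanned by the rows of $A$ and $G$. Form $E\in\mathbb R^{(r+1)\times N}$ from a basis of this space and the negative of the sum of the basis vectors. Then
$$\ker E=\ker A\cap\ker G,\qquad \ker E^\top=\mathbb R\mathbf 1,\qquad \operatorname{range}E=\mathbf 1^\perp .$$

Fix $x^0\in X$. We add to (1) the shared constraint $E(x-x^0)\le t\mathbf 1$, with slack $u$ and a multiplier $\eta$ common to all leaders. At $t=0$ this constraint freezes $Ax$ and $Gx$. The equations of the parametric problem, with $F=(F^1,\dots,F^n)$, are

$$
\begin{aligned}
Gx+s&=g, &&\text{(6a)}\\
w-Ax-By&=a, &&\text{(6b)}\\
Ex+u-t\mathbf 1&=Ex^0, &&\text{(6c)}\\
F(x,y)-\big((A^i)^\top\lambda^i\big)_{i=1}^n+G^\top\nu+E^\top\eta&=0, &&\text{(6d)}\\
h^i(x,y)-B^\top\lambda^i-\mu^i&=0,\quad i=1,\dots,n. &&\text{(6e)}
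\end{aligned}
$$

### 3.1. Complete sets

For $q\in\{0,\frac1K,\dots,1\}$ introduce variables $z^{i,+}_{j,q}$ and $z^{i,-}_{j,q}$, and substitute
$$(\lambda^i_j,\mu^i_j)=\sum_q\big(z^{i,+}_{j,q}-z^{i,-}_{j,q}\big)\,(q,\,1-q)$$
in (6). The variables $x$ and $t$ are free. The variables $w,y,z,s,\nu,u,\eta$ are required to be nonnegative, and we call them *restricted*.

For $\sigma\in\{+,-\}^n$ and $0\le k\le nK$, let $Z_j(k,\sigma)$ consist of the $n$ variables $z^{i,\sigma_i}_{j,q}$ with $q=(v_k)_i$. The *cells* of constraint $j$ are the following sets of $n+1$ variables:

- stage $0$: $\ Z_j(0,\sigma)\cup\{w_j\}$;
- stage $k$, for $1\le k\le nK$: $\ Z_j(k-1,\sigma)\cup Z_j(k,\sigma)$;
- stage $nK+1$: $\ Z_j(nK,\sigma)\cup\{y_j\}$.

**Definition 3.1.** A *complete set* consists of one cell for each $j$ and one variable from each of the pairs $(s_k,\nu_k)$ and $(u_k,\eta_k)$. It has $d=(n+1)m+p+r+1$ elements.

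**Lemma 3.2.**

i) If the restricted variables are nonnegative and vanish outside a complete set, then $w\perp y$, $s\perp\nu$ and $u\perp\eta$. Moreover, (5) holds for a compatible $\theta$ with all $\theta_j\in\Gamma_K$.

ii) Every subset of $d-1$ elements of a complete set lies in exactly two complete sets.

*Proof.* i) Orthogonality is immediate. In stage $0$ take $\theta_j=0$, and in stage $nK+1$ take $\theta_j=\mathbf 1$. In any other stage $k$ we have $w_j=y_j=0$. Each leader $i\neq i(k)$ has the weight $(v_k)_i$. The two variables of leader $i(k)$ carry the same sign, so his weight can be taken between $(v_{k-1})_{i(k)}$ and $(v_k)_{i(k)}$. Thus $\theta_j\in[v_{k-1},v_k]$.

ii) This is clear if the missing variable belongs to one of the pairs. Otherwise let $S$ be what remains of the affected cell.

If $S$ contains a $z$-variable of every leader, then $S=Z_j(k,\sigma)$ for unique $k$ and $\sigma$. It lies precisely in the cells of stages $k$ and $k+1$ with signs $\sigma$.

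If $S$ contains no $z$-variable of some leader $i$, then it contains $w_j$, or $y_j$, or two variables of another leader. These determine the stage. All signs except $\sigma_i$ are determined as well, and both values of $\sigma_i$ are possible. □

### 3.2. Structure of the solution set

System (6) has $D=N+d$ equations. We move all constants to the right and add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^D)$, in the displayed order of the equations. For all small $\varepsilon>0$, the right-hand side lies in no proper subspace spanned by columns of the system. This is because there are finitely many such subspaces and a nonzero polynomial has finitely many roots. From now on $\varepsilon>0$ is sufficiently small.

For a complete set $T$, let $P_T$ be the set of solutions of the perturbed system whose restricted variables are nonnegative and vanish outside $T$.

**Theorem 3.3.** Each nonempty $P_T$ is a segment of positive length or a half-line. All variables of $T$ are positive in its relative interior, and exactly one of them vanishes at an endpoint. Every endpoint belongs to exactly two of the sets $P_T$.

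*Proof.* First, the columns of $x$ and $t$ are linearly independent. A dependence gives $Ax=0$, $Gx=0$, $Ex=t\mathbf 1$ and $M_0x=F_\infty(x,0)=0$. Then $t=0$, and $x=0$ by (R).

If $P_T\ne\emptyset$, the $D+1$ columns of $x$, $t$ and $T$ span $\mathbb R^D$. The solutions using only these columns therefore form a line. Some variable of $T$ is nonconstant on it, so $P_T$ is not the whole line.

If a variable of $T$ vanishes at a point of the line, the other $D$ columns form a basis. That variable then parametrizes the line, and no second variable of $T$ vanishes at the same point. This proves the first two statements. The third follows from Lemma 3.2 ii). □

### 3.3. Half-lines

**Theorem 3.4.**

i) Exactly one complete set $T^0$ contains all variables $\eta_k$ and has $P_{T^0}\ne\emptyset$. The set $P_{T^0}$ is a half-line.

ii) If (R$_K$) holds, then $\eta=0$ on every other half-line $P_T$.

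*Proof.* Denote the perturbations of (6a), (6b) and (6c) by $\varepsilon_a$, $\varepsilon_b$ and $\varepsilon_c$. Choose $x^\varepsilon-x^0$ and $t^\varepsilon$, linear in $\varepsilon_c$, such that $Ex^\varepsilon-t^\varepsilon\mathbf 1=Ex^0+\varepsilon_c$. Then (6c) becomes
$$E(x-x^\varepsilon)+u=(t-t^\varepsilon)\mathbf 1 .$$
Summing the components shows that $t\ge t^\varepsilon$ on every $P_T$. The entries of $\varepsilon_c$ are of higher order than those of $\varepsilon_a$, so
$$s^\varepsilon:=g+\varepsilon_a-Gx^\varepsilon>0 .$$

i) If $T$ contains all $\eta_k$, then $u=0$. Hence $t=t^\varepsilon$, $x\in x^\varepsilon+\ker E$, $s=s^\varepsilon$ and $\nu=0$. The pair $(w,y)$ is the unique solution of the lower-level problem with constant vector $Ax^\varepsilon+a+\varepsilon_b$.

The powers of $\varepsilon$ in $\varepsilon_b$ do not occur in $x^\varepsilon$. Thus this vector lies in no proper subspace spanned by columns of $(I,-B)$, and so $w+y>0$. This determines all stages. It also gives $\theta^i=\alpha$ for all $i$, where $\alpha$ is the indicator vector of $\{j\mid y_j>0\}$.

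Now (6e) expresses $\lambda$ and $\mu$ as affine functions of $x$. Equation (6d) is solvable for $\eta$ exactly when the sum of its other terms is orthogonal to $\ker E$. This is a square linear system for $x\in x^\varepsilon+\ker E$, given by the bilinear form of $M_\alpha$ on $\ker E$. On this subspace $w_\infty=y_\infty=0$ and $Gx=0$, so the form is positive definite by (R). Thus $x$ exists and is unique.

The vector $\eta$ is determined up to multiples of $\mathbf 1$, so its nonnegative values form a half-line. Choosing the signs of the cells according to $\lambda^i_j+\mu^i_j$ gives a complete set $T^0$ for which $P_{T^0}$ is this half-line. By Theorem 3.3 these sums are nonzero, so the signs are unique.

ii) Mark the components of the direction of a half-line $P_T$ by bars. The direction solves the homogeneous version of (6), and its restricted variables are nonnegative and vanish outside $T$. Summing (6c) gives $\bar t\ge0$.

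Take $\theta$ from Lemma 3.2 i). We have $G\bar x\le0$, $\bar y=y_\infty(\bar x)$ and $\bar\lambda^i=\Lambda(\theta^i)h^i_\infty(\bar x,\bar y)$. Multiplying (6d) by $\bar x^\top$ gives
$$\psi(\bar x,\theta)=-\bar\nu^\top G\bar x-\bar\eta^\top E\bar x=-\bar t\,\mathbf 1^\top\bar\eta\le0 .$$
By (R$_K$), $\bar x=0$. It follows that $\bar w,\bar y,\bar s,\bar\lambda,\bar\mu$ vanish and $\bar u=\bar t\mathbf 1$. Also $\bar z=0$, because within a cell the variables of one leader carry the same sign.

If $\bar t>0$, then $T$ contains all $u_k$, and so $\eta=0$ on $P_T$.

If $\bar t=0$, then $(\bar\nu,\bar\eta)\neq0$ and $G^\top\bar\nu+E^\top\bar\eta=0$. Take a point of $P_T$ and multiply this equation by $(x-x^\varepsilon)^\top$. Since $\bar\nu\perp s$ and $\bar\eta\perp u$, we obtain
$$0=\bar\nu^\top s^\varepsilon+(t-t^\varepsilon)\mathbf 1^\top\bar\eta .$$
Both terms are nonnegative, so $\bar\nu=0$. Then $\bar\eta$ is a positive multiple of $\mathbf 1$, and $T=T^0$. □

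## 4. HOMOTOPY METHOD

### 4.1. Phase I

Find $x^0\in X$ by linear programming. Then construct the endpoint of $P_{T^0}$ as in the proof of Theorem 3.4. This requires one P-matrix complementarity problem, solvable by inspecting at most $2^m$ principal systems, and linear algebra.

No numerical value of $\varepsilon$ is needed. Every basic variable is a polynomial in $\varepsilon$ of degree at most $D$, and comparisons are made lexicographically on the coefficients.

### 4.2. The algorithm

Start at the endpoint of $P_{T^0}$ with $T=T^0$, and repeat the following steps.

1) If $\eta=0$ at the current endpoint, set $\varepsilon=0$ in its basic solution and return $(x,y)$.

2) Let $S$ be the set of positive restricted variables. Replace $T$ by the other complete set containing $S$.

3) Increase the variable in $T\setminus S$, keeping the equations satisfied, until another variable of $T$ reaches zero. If none does, stop without output.

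Step 3) is one pivot. The proof of Lemma 3.2 ii) gives the explicit rule for step 2): exchange complementary variables, move to the adjacent stage, or flip one sign.

**Theorem 4.1.** Let $B$ be a P-matrix, let $X\neq\emptyset$, and let (R) hold.

i) For every $K$, the algorithm stops after at most
$$(nm+1)\,2^{p+r+1}\,(nK+2)^m$$
pivots, where $r\le m+p$.

ii) If (R$_K$) holds, in particular if $K>\kappa$, it returns a C-stationary point of (1).

iii) If (R$_1$) holds, in particular if $X$ is bounded, then for $K=1$ the returned point is nearly M-stationary. At most $m$ leaders then fail to be M-stationary.

*Proof.* i) Regard the nonempty sets $P_T$ as edges and their endpoints as vertices. By Theorem 3.3, every vertex has degree two. The walk starts on a half-line, so it repeats no vertex and no edge. It remains to count the edges.

There are $2^{p+r+1}(nK+2)^m$ ways to choose the stages and one variable from each pair. Fix such a choice. The corresponding complete sets have the same columns up to signs. Their sets $P_T$ therefore lie on one line when expressed in the original variables of (6).

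In the relative interior of $P_T$, the signs of the cells are those of the $nm$ nonzero numbers $\lambda^i_j+\mu^i_j$. Along a line, $nm$ affine functions take at most $nm+1$ sign vectors without zero entries. This proves the bound.

ii) Suppose the algorithm stops in step 3). It has then entered a half-line different from $P_{T^0}$. By Theorem 3.4 ii), $\eta=0$ at the endpoint of this half-line, so the algorithm would already have stopped in step 1).

Hence it stops in step 1). Letting $\varepsilon\downarrow0$ gives a solution of the unperturbed system (6) with $\eta=0$. Its restricted variables are nonnegative and vanish outside $T$. By Lemma 3.2 i), conditions (2)–(4) hold.

iii) Each $\theta_j$ lies on an edge of $[0,1]^n$. Thus all its entries but at most one belong to $\{0,1\}$, and for those entries (5) gives $\lambda^i_j\mu^i_j=0$. □

If $\kappa$ is unknown, one runs the algorithm with $K=1,2,4,\dots$ until it returns a point. The dependence on $\kappa$ can be removed by a different, enumerative procedure.

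**Theorem 4.2.** Fix $m$ and $p$. For problems (1) satisfying (R), a rational C-stationary point can be computed in time polynomial in the length of the input.

*Proof.* We first show that some C-stationary point has common weights $\theta^1=\dots=\theta^n$. For $K>\kappa$, let $(x_K,y_K,\theta_K)$ be given by Theorem 4.1. Then
$$(x_K-x^0)^\top\Phi(x_K,y_K,\theta_K)=-\nu_K^\top(g-Gx^0)\le0 .$$

Suppose that $\|x_K\|\to\infty$ along a subsequence. We may assume that $(x_K/\|x_K\|,\theta_K)\to(\bar x,\bar\theta)$. By continuity and homogeneity of the lower-level solution, this pair is admissible. Its weights are common, since $\theta_{K,j}\in\Gamma_K$. Dividing the inequality by $\|x_K\|^2$ gives $\psi(\bar x,\bar\theta)\le0$, contrary to Lemma 2.3.

So a subsequence of $(x_K,y_K,\theta_K)$ converges, and we may assume that the active strategy constraints are constant along it. Finitely generated cones are closed. Hence the limit is C-stationary, with common weights $\bar\tau$.

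Write $\zeta=(x,y,w,s,\nu,\lambda,\mu)$. Let $O$ be a subset of the $2(m+p)$ components of $(y,w,s,\nu)$. Denote by $C_O(\tau)\zeta=c_O$ the linear system consisting of (2), the two linear equations in (3), equation (5) with all $\theta^i=\tau$, and $\zeta_O=0$.

Let $\bar O$ be the set of those components that vanish at the point just obtained. The polyhedron
$$\{\zeta\mid C_{\bar O}(\bar\tau)\zeta=c_{\bar O},\ (y,w,s,\nu)\ge0\}$$
is nonempty, and all its elements satisfy (2)–(4). A minimal face of it is the solution set of $C_O(\bar\tau)\zeta=c_O$ for some $O\supset\bar O$. With $C=C_O(\bar\tau)$, the least-norm point of this face is
$$\zeta^*=\lim_{\delta\downarrow0}(C^\top C+\delta I)^{-1}C^\top c_O .$$

Let $Q^i_{O,j}(\tau,\delta)$ be the sum of the $\lambda^i_j$- and $\mu^i_j$-components of
$$\operatorname{adj}\big(C_O(\tau)^\top C_O(\tau)+\delta I\big)\,C_O(\tau)^\top c_O .$$
These are polynomials in $m+1$ variables of polynomially bounded degree, and interpolation computes them in polynomial time. For small $\delta>0$, the sign of $Q^i_{O,j}(\bar\tau,\delta)$ is that of $\lambda^i_j+\mu^i_j$ at $\zeta^*$, whenever the latter is nonzero.

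For a fixed number of variables, all sign vectors attained by a family of rational polynomials can be listed in time polynomial in their number, degrees and bit size [1, Chapter 13]. Do this for each of the $4^{m+p}$ sets $O$, and read zero signs as $+$.

For each listed sign vector $\sigma$, test by linear programming the following $3^m2^p$ systems. Each consists of (2), the linear equations and inequalities in (3), one of the conditions $s_k=0$ or $\nu_k=0$ for each $k$, and, for each $j$, one of

- $y_j=0$ and $\lambda^i_j=0$ for all $i$;
- $w_j=0$ and $\mu^i_j=0$ for all $i$;
- $w_j=y_j=0$, and $\sigma^i_j\lambda^i_j\ge0$, $\sigma^i_j\mu^i_j\ge0$ for all $i$.

Every feasible point of such a system is C-stationary, and $\zeta^*$ is feasible for one of them. □

### 4.3. One complementarity constraint

We now turn to the setting of [5], namely $m=1$ and $p=0$, and we do not assume (R). After scaling the constraint, $B=1$ and $\Lambda(\tau)=\tau$. In our notation, the generic assumption (A2) of [5] reads as follows.

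**(A2)** The matrices $M_0$ and $M_1$ are nonsingular. For all $\mathcal I,\mathcal J\subset\{1,\dots,n\}$ with $|\mathcal I|+|\mathcal J|=n+1$, the homogeneous version of (2), together with
$$y=0,\quad Ax=0,\quad \lambda^i=0\ (i\notin\mathcal I),\quad \mu^i=0\ (i\notin\mathcal J),$$
has only the zero solution.

Write $\Phi(x,0,\theta)=H(\theta)x+c(\theta)$ and put
$$\Delta(\theta)=\det\begin{pmatrix}H(\theta)&c(\theta)\\A&a\end{pmatrix},\qquad\theta\in[0,1]^n .$$
Each $\theta^i$ multiplies a matrix of rank at most one, so $\Delta$ is affine in each $\theta^i$.

**Theorem 4.3.** Let $m=1$ and $p=0$, and let (A2) hold.

i) A biactive C-stationary point exists if and only if the numbers $\Delta(\alpha)$, $\alpha\in\{0,1\}^n$, are neither all positive nor all negative. In that case a nearly M-stationary biactive point exists.

ii) If $\det M_0\cdot\det M_1>0$, then a nearly M-stationary point exists. It can be found by solving at most three linear systems and evaluating at most $\lceil\log_2n\rceil+2$ determinants, all of size at most $N+1$.

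*Proof.* i) At a biactive C-stationary point with weights $\theta$, the vector $(x,1)$ lies in the kernel of the above matrix. Thus $\Delta(\theta)=0$. Since $\Delta(\theta)$ is a convex combination of the vertex values, the condition is necessary.

Conversely, the condition gives a zero $\theta$ of $\Delta$ on some edge of the cube, say in direction $e_k$. Let $(x,\xi)\ne0$ be a kernel vector. Suppose that $\xi=0$. Then $x\neq0$, together with
$$\lambda^i=\theta^ih^i_\infty(x,0),\qquad \mu^i=(1-\theta^i)h^i_\infty(x,0),$$
violates (A2) for $\mathcal I=\{i\mid\theta^i=1\}\cup\{k\}$ and $\mathcal J=\{i\mid\theta^i=0\}\cup\{k\}$. So we may take $\xi=1$. The point $(x,0)$ is then biactive and nearly M-stationary.

ii) Let $x_{(0)}$ and $x_{(1)}$ be the unique zeros of $\Phi(x,0,0)$ and $\Phi(x,-Ax-a,\mathbf 1)$, respectively. If $Ax_{(0)}+a\ge0$, the first gives a C-stationary point with $\lambda=0$. If $Ax_{(1)}+a\le0$, the second gives one with $\mu=0$. In either case we are done.

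Otherwise we use the identities
$$\Delta(0)=\det M_0\cdot(Ax_{(0)}+a),\qquad \Delta(\mathbf 1)=\det M_1\cdot(Ax_{(1)}+a).$$
Both follow from the Schur complement formula. For the second, note that $\Phi(x,-Ax-a,\mathbf 1)$ differs from $\Phi(x,0,\mathbf 1)$ by a fixed vector times $Ax+a$, which amounts to row operations.

Hence $\Delta(0)\Delta(\mathbf 1)<0$. Bisection on the vertices $v_0,\dots,v_n$ of $\Gamma_1$ finds an edge containing a zero of $\Delta$ in $\lceil\log_2n\rceil$ evaluations. Linear interpolation locates the zero, and the argument in i) gives $x$. □

The points $x_{(0)}$ and $x_{(1)}$ are the only candidates for non-biactive C-stationary points. Thus, under (A2), Theorem 4.3 gives a complete existence test. It also shows that whenever a C-stationary point exists, there is one at which at least $n-1$ leaders are M-stationary.

**Example 1.** (continued) For the unconstrained two-leader problem, $\det M_0=5$, $\det M_1=7$ and $\Delta(\theta)=2\theta^1-1$. The zero $\theta=(\frac12,0)$ on the first edge of $\Gamma_1$ yields the origin.

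## 5. COMPLEXITY RESULTS

We now show that the restrictions in Section 4 cannot simply be dropped. Call (1) *strictly convex* if each $f^i$ has a positive definite Hessian in $(x^i,y)$, as is assumed in [5]. For $m=1$ and $p=0$, the constraint qualification (A1) of [5] holds whenever every $A^i$ is nonzero.

**Theorem 5.1.** Consider strictly convex problems with $m=1$, $p=0$ and scalar $x^i$ which satisfy (A1) and (A2).

i) For instances with $\det M_0\cdot\det M_1<0$, it is NP-complete to decide whether a C-stationary point exists.

ii) For instances with $\det M_0\cdot\det M_1>0$, it is NP-hard to decide whether there is more than one.

*Proof.* For membership in NP, guess the active constraints and the signs of the multipliers, and solve a linear feasibility problem.

For hardness we use Coxson's theorem [7]: deciding whether an integer matrix $W_0$ is a P-matrix is co-NP-complete. If $\det W_0\le0$, replace $W_0$ by $-I_2$, so that we may assume $\det W_0>0$. Put
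$$W_1=\operatorname{diag}\left(\begin{pmatrix}1&2\\0&1\end{pmatrix},W_0\right)\in\mathbb Z^{n\times n},\qquad W=W_1-\delta I+\delta^2V,\qquad V_{jk}=k^j .$$

We claim that a rational $\delta>0$ of polynomial size can be chosen so that:

a) $\det W>0$, and the first two entries of $\mathbf 1^\top W^{-1}$ are positive and negative, respectively;

b) $W$ is a P-matrix if and only if $W_0$ is;

c) every square submatrix of $\binom{\mathbf 1^\top}{W}$ that meets the first row is nonsingular.

These are sign conditions on integer polynomials in $\delta$. Their coefficients are bounded by a computable number $R\ge2$ of polynomial bit size. At $\delta=1/(2R)$, each nonzero one has the sign of its lowest nonzero coefficient. It therefore suffices to check the claims for small $\delta$.

Claim a) holds at $\delta=0$, where the two entries are $1$ and $-1$. In b), the P-property is stable under small perturbations. If $W_1$ lacks it, take an inclusion-minimal principal submatrix with nonpositive determinant. Its proper principal minors are positive, so the coefficient of $\delta$ in the perturbed determinant is negative. The perturbed determinant is therefore negative. In c), the leading coefficient is a generalized Vandermonde determinant with distinct positive nodes, which is nonzero.

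Define the EPCC by
$$f^i=\tfrac12(x^i)^2+y\big(x^i-(Wx)_i\big)+\tfrac12\rho_iy^2,\qquad w=\mathbf 1^\top x+y-1 .$$
Put $\beta_i=1-W_{ii}$. The problem is strictly convex if $\rho_i>\beta_i^2$ for all $i$, and (A1) holds. Equations (2) become
$$\lambda=x+\beta y,\qquad \mu=-Wx+(\rho-\beta)y .$$
Hence $M_0=I$ and $M_1=W+(\rho-\beta)\mathbf 1^\top$. Consequently
$$\det M_1=\omega\det W,\qquad \omega=1+\mathbf 1^\top W^{-1}(\rho-\beta).$$
Start from $\rho_i=\beta_i^2+1$. By a), increasing $\rho_2$ makes $\omega<0$, while increasing $\rho_1$ makes $\omega>0$. Both choices can be made with numbers of polynomial size.

The system in (A2) requires $x^i=0$ for $i\notin\mathcal I$, $(Wx)_i=0$ for $i\notin\mathcal J$, and $\mathbf 1^\top x=0$. This is a square system in the variables $x^i$, $i\in\mathcal I$, and it is nonsingular by c). Thus (A2) holds.

A C-stationary point with $w>0$ would have $y=0$ and $\lambda=0$. Then $x=0$ and $w=-1$, which is impossible. A C-stationary point with $y>0$ has $\mu=0$ and $w=0$. This means $x=W^{-1}(\rho-\beta)y$ and $\omega y=1$. So there is no non-biactive point if $\omega<0$, and there is exactly one if $\omega>0$.

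Finally, $\Delta(\theta)=-\det(I-\Theta+\Theta W)$ with $\Theta=\operatorname{diag}(\theta)$. Its vertex values are the negatives of the principal minors of $W$, and $\Delta(0)=-1$. By Theorem 4.3 i) and b), a biactive C-stationary point exists exactly when $W_0$ is not a P-matrix. □

**Theorem 5.2.** Computing a C-stationary point is PPAD-hard for strictly convex problems with $n=2$, $p=0$ and $B=I$ which satisfy (R$_1$), when $m$ is part of the input.

*Proof.* By Rubinstein [16], there is a constant $\epsilon\in(0,1)$ such that finding an $\epsilon$-approximate Nash equilibrium of a polymatrix game with two actions per player is PPAD-hard.

Let $\xi\in[0,1]^k$ list the probabilities of the first actions. Let the affine function $\phi_l(\xi)$ be the advantage of player $l$'s first action over his second. Write $\xi+\phi(\xi)=W\xi+c$, and let $\pi(\xi)$ be the projection of this vector onto $[0,1]^k$.

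The regret of player $l$ is at most $|\pi_l(\xi)-\xi_l|\max(1,|\phi_l(\xi)|)$. Hence it suffices to find $\xi\in[0,1]^k$ with $\|\pi(\xi)-\xi\|\le\epsilon'$, for a suitable rational $\epsilon'\le1$ of polynomial size.

Take $x^1,x^2\in\mathbb R^k$, $y=(y',y'')\in\mathbb R^{2k}$ and
$$w=y-(Wx^1+c,\ Wx^1+c-\mathbf 1).$$
The lower-level solution satisfies $y'-y''=\pi(x^1)$ and $0\le y''\le y'=(Wx^1+c)_+$. For $\delta>0$ let
$$f^1=\tfrac12\|x^1-x^2\|^2+\tfrac\delta2\|y\|^2,\qquad f^2=\tfrac12\|x^2-y'+y''\|^2+\tfrac12\|y\|^2 .$$
This problem is strictly convex. For compatible weights,
$$\Phi=\big(x^1-x^2+\delta W^\top(y'+y''),\ x^2-y'+y''\big).$$
Therefore
$$\psi=\|x^1\|^2-(x^1)^\top x^2+\|x^2\|^2+2\delta\|(Wx^1)_+\|^2,$$
and (R$_1$) holds.

Let $C$ be an integer bounding $\|W\|$, $\|c\|$ and $\sqrt k$, and take $\delta=\epsilon'/(8C^4)$. At a C-stationary point, $x^2=\pi(x^1)\in[0,1]^k$ and
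$$\|x^1-x^2\|\le2\delta C^2(\|x^1\|+1)\le\tfrac12\|x^1-x^2\|+4\delta C^3 .$$
It follows that $\|\pi(x^2)-x^2\|\le C\|x^1-x^2\|\le8\delta C^4=\epsilon'$. □

The parameter $p$ must also be fixed in Theorem 4.2, unless PPAD is solvable in polynomial time. Take $X=[0,1]^k$, $f^l=-x^l\phi_l(x)$ and the trivial constraint $0\le y\perp y\ge0$. The C-stationary points are then the Nash equilibria of the polymatrix game.

The last example shows that the determinant test of Theorem 4.3 has no direct analogue for $m=2$.

**Example 2.** Let $x^1=(\xi_1,\xi_2)$, $x^2\in\mathbb R^4$, $w=x^1+y$ and $\zeta=(x^1,y)$. Put
$$f^1=\tfrac12\|x^1\|^2-2\xi_1\xi_2+4y_1y_2-\xi_1-\xi_2+\tfrac52\|\zeta-x^2\|^2,$$
$$f^2=\tfrac12\|\zeta-x^2\|^2+\tfrac12\|y\|^2 .$$
The problem is strictly convex. Eliminating $x^2$ by a Schur complement gives $\det M_\alpha=-3$ for all four $\alpha$.

C-stationarity requires $x^2=\zeta$, $y_j=\max(0,-\xi_j)$ and
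$$\xi_1-2\xi_2-1=4\theta^1_1y_2,\qquad \xi_2-2\xi_1-1=4\theta^1_2y_1 .$$
If $\xi_1\ge0$, then $\xi_2=2\xi_1+1>0$, and so $\xi_1=4\xi_1+3$, which is impossible. The case $\xi_2\ge0$ is symmetric. If both are negative, the first equation gives $\xi_1+2\xi_2=1$, which is also impossible. So there is no C-stationary point.

The same case distinction shows that the homogeneous system has only the zero solution. C-stationary points of nearby problems would therefore stay bounded, and their limits would be C-stationary here. Nonexistence thus persists under small perturbations of the data.

Two questions remain open. We do not know whether (R) alone guarantees a nearly M-stationary point, since our proof needs (R$_1$). We also do not know whether the degree of the polynomial in Theorem 4.2 can be made independent of $m$. All bounds above are worst-case bounds, and the method has not been tested numerically.
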